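# Blinded Dose Optimization: Exact Safety Given the Toxicity Record, with Optimal Logarithmic Regret at Generic Instances

Claude

*Autonomous unpublished manuscript*

## I. Model Description

A phase I trial treats a prescribed number $n$ of patients with $K\ge2$ doses. Patient $t$ receives dose $I(t)$, possibly chosen at random. Given $I(t)=k$ and the past, the efficacy $X_t$ and the toxicity $Y_t$ are independent Bernoulli variables with unknown means $q_k$ and $p_k$. We call $(p,q)$ an *instance*. The tolerated toxicity probability is $\theta\in(0,1)$.

**Assumption 1.** *A number $\theta_0\in(0,\theta)$ with $p_1\le\theta_0$ is known.*

Let $\mathcal P_0=\{p\in[0,1]^K:p_1\le\theta_0\}$. Our safety guarantee holds on all of $\mathcal P_0$, without even monotonicity. Our regret bounds refer to a *working model* $\mathcal P$. This is either $\mathcal P_0$ itself or the one-parameter family of [3] used in [1], [2],

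$$p_k(a)=\Big(\frac{\tanh d_k+1}{2}\Big)^a,\qquad a\in[a_0,a_1]\subset(0,\infty),\quad p_1(a_0)\le\theta_0. \tag{1}$$

The problem posed in [1], [2] is to maximize total efficacy subject to

$$\mathbb P\Big[\sum_{t=1}^nY_t\le\theta n\Big]\ge1-\delta. \tag{2}$$

This says nothing about an individual patient, and the guarantees in those papers depend on (1) being correct. We consider a trial in which every toxicity is disclosed at once, while doses and efficacy outcomes stay blinded. We ask that

$$\mathbb P[Y_t=1\mid Y_1,\dots,Y_{t-1}]\le\theta\quad\text{almost surely, for every }t\le n. \tag{3}$$

Call a probability vector $x$ on the doses a *lottery*. Regret is measured against the best safe lottery:

$$V^*=\max\{q\cdot x:\ p\cdot x\le\theta\},\qquad R(n)=nV^*-\mathbb E\sum_{t=1}^nX_t. \tag{4}$$

No design with expected total toxicity at most $\theta n$ earns more than $nV^*$ in expectation. This benchmark is at least as strong as the best safe single dose, which is used in [1], [2].

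Our main result is that (3) can be met exactly, with no loss in the leading term of the regret relative to (2) with $\delta\le1/n$. Generic instances, which have full measure, and the constant $C^*$ are defined below.

- One design satisfies (3) for every $n$ and every $p\in\mathcal P_0$, even if its working model is wrong (Theorem 5).
- Its regret is at most $(C^*+o(1))\log n$ at each generic instance of the working model, and $O(\sqrt{n\log n})$ uniformly over that model (Theorem 10).
- Among designs with subpolynomial regret at generic instances, $C^*$ cannot be improved under (3), or under (2) with $\delta\le1/n$ (Theorem 11).
- If past doses are added to the conditioning in (3), the regret is $\Omega(\sqrt n)$ at every generic instance where the toxicity constraint binds (Proposition 12).

The closest bandit results require each round's lottery to be safe, with high probability, given the entire past. The regret is then $\tilde O(\sqrt{Kn})$ [4], and a $\sqrt n$ obstruction persists on well-separated instances [5]. Polylogarithmic regret is known under cumulative budgets [6], and exact constants are known when costs are given in advance [7]. Online conformal prediction makes independent errors at a prescribed rate [8], but it observes the full label, which here would be each patient's tolerance threshold. Conformal policy control [9] gives finite-sample risk control when a new policy is calibrated against a safe one. We know of no earlier design that achieves (3) from binary outcomes with logarithmic regret.

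Our basic device is a random walk related to biased-coin up-and-down designs [10]. Its safety is a one-sided, finite-time form of Burke's theorem on the output of a queue [11], [12].

We now give the definitions. An instance has *support* $(i,j)$ in either of two cases:

- $i\ne j$, $p_i<\theta<p_j$, and the line $u\mapsto\nu+\lambda u$ through $(p_i,q_i)$ and $(p_j,q_j)$ has slope $\lambda>0$;
- $i=j$ and $p_i<\theta$, in which case we set $\lambda=0$ and $\nu=q_i$.

In both cases we also require $\Delta_k:=\nu+\lambda p_k-q_k>0$ for all $k\notin\{i,j\}$. Having a given support is an open condition.

An instance of the working model is *generic* if:

- all its entries lie in $(0,1)$, and $p_1<\theta_0$, with $a_0<a<a_1$ under (1);
- the numbers $p_1,\dots,p_K,\theta$ are distinct, and so are $q_1,\dots,q_K$;
- no three of the points $(p_k,q_k)$ are collinear.

Write $\mathrm{kl}$ for the Bernoulli relative entropy. For any $(p,q)\in[0,1]^{2K}$ with support $(i,j)$, and $k\notin\{i,j\}$, put

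$$D_k=\inf\{\mathrm{kl}(p_k,u)+\mathrm{kl}(q_k,v):\ v\ge\nu+\lambda u\},\qquad C^*=\sum_{k\notin\{i,j\}}\frac{\Delta_k}{D_k}. \tag{5}$$

Here $v\in[0,1]$. For $\mathcal P=\mathcal P_0$, the variable $u$ ranges over $[0,1]$, or over $[0,\theta_0]$ if $k=1$. Under (1), $u$ is fixed at $p_k$. We use $\inf\emptyset=\infty$ and $1/\infty=0$.

**Proposition 2.**

1) *Every generic instance has a support.*

2) *Suppose $p\in\mathcal P_0$ and $(p,q)$ has support $(i,j)$. Then the optimal lottery $x^*$ is unique and uses exactly the doses $i,j$. Moreover $\lambda\le1/(\theta-\theta_0)$, and*

$$V^*-q_k=\Delta_k+\lambda(\theta-p_k)\quad\text{for every }k. \tag{6}$$

3) *At a generic instance, $1/D_k$ is continuous. If $D_k<\infty$, the infimum in (5) is approached by points $(u,v)$ strictly above the line whose substitution for $(p_k,q_k)$ gives a generic instance.*

*Proof.* 1) If the most effective dose has toxicity below $\theta$, it forms the support alone. Otherwise take the edge over $\theta$ of the upper concave envelope of the points $(p_k,q_k)$.

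2) The identity $q\cdot x=\nu+\lambda\,p\cdot x-\sum_kx_k\Delta_k$ gives $V^*=\nu+\lambda\theta$, uniqueness and (6). The bound on $\lambda$ follows from $\nu+\lambda p_1\ge0$ and $\nu+\lambda\theta\le1$.

3) Under (1), $D_k=\mathrm{kl}(q_k,\min\{1,q_k+\Delta_k\})$, and genericity excludes only finitely many $v$. Both claims follow.

Under $\mathcal P_0$, lower semicontinuity of $D_k$ follows from compactness and the lower semicontinuity of $\mathrm{kl}$. The feasible set is convex, and it has interior points because $\nu\le q_i<1$. So $D_k$ is finite, and a minimizer can be approached through interior points that keep the instance generic. Such points stay feasible under small changes of $(p,q)$, which gives upper semicontinuity. □

### A. Blinded Model

*1) Problem Formulation:* A design is *blind-safe* if (3) holds for every $p\in\mathcal P_0$ and every $q$. The design itself may use all its data. The goal is to minimize $R(n)$ over blind-safe designs.

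Condition (3) averages over the hidden dose assignments and efficacy outcomes. Like the optimal lottery, a blind-safe design may administer a dose with $p_k>\theta$.

*2) Algorithm Description:* The building block keeps an integer level, which rises by a random token and falls by each toxicity.

---

**Algorithm 1** Ladder

**Input:** a lottery $x^c$ for each level $c\in\mathbb Z$, a starting level $C$, a length $m$.

For each of the next $m$ patients:

1. Draw $I(t)$ from $x^C$ and observe $X_t,Y_t$.
2. Draw an independent hidden token $B_t\sim\mathrm{Ber}(\theta)$, and set $C\leftarrow C+B_t-Y_t$.

---

Put $L=\log n$ and

$$\alpha=\frac{\theta-\theta_0}{2},\quad\gamma=L^{-1/2},\quad H_0=\lceil\sqrt L\rceil,\quad H_1=\lceil L^2\rceil,\quad M=\lceil L^7\rceil,\quad\beta=L+3K\log(2M+1).$$

Choose $n_0=n_0(K,\theta,\theta_0)$ so that, for all $n\ge n_0$,

$$K/L\le\gamma\le\alpha,\qquad 8e^{-2L^2}\le\theta/n,\qquad H_0+H_1\le M\le n/3. \tag{7}$$

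For $n<n_0$ the design gives dose 1 to everyone. For $n\ge n_0$ it uses the following components.

*Exploration lottery.* The lottery $x^U$ puts weight $1-\alpha$ on dose 1 and spreads the rest uniformly over all doses. Its toxicity probability is at most $\theta-\alpha$.

*Cold start.* Let $\Gamma$ be a fresh variable with $\mathbb P[\Gamma=l]=\gamma(1-\gamma)^l$ for $l\ge0$, so that $\mathbb E\Gamma\le1/\gamma$. A cold start is a start at level $-\Gamma$.

*Standard ladder.* Let $\xi\in\mathbb R_+^K$ have total mass $|\xi|\le\alpha$. In the ladder $\Lambda(i,j,H,\xi)$, a patient receives a *side assignment* to dose $k$ with probability $\xi_k$, whatever the level. Otherwise the patient receives dose 1 if $C\le0$, dose $i$ if $1\le C\le H$, and dose $j$ if $C>H$.

*Confirmation.* Let $N_k,\hat p_k,\hat q_k$ be the counts and empirical means so far, with means $0$ for untried doses. Define

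$$\mathcal C=\Big\{(p',q')\in\mathcal P\times[0,1]^K:\ \sum_kN_k\big[\mathrm{kl}(\hat p_k,p'_k)+\mathrm{kl}(\hat q_k,q'_k)\big]\le\beta\Big\}.$$

The pair $(i,j)$ is *confirmed* if $\mathcal C\neq\emptyset$ and every element of $\mathcal C$ has support $(i,j)$, with $p'_i\le\theta-2\gamma$ and, when $i\neq j$, with $p'_j\ge\theta+2\gamma$.

*Sealed test.* Suppose a fair coin chooses between two doses with toxicities $u$ and $v$. The probabilities that it chose the first, given $Y=0$ and given $Y=1$, are

$$\varphi(u,v)=(\varphi_0,\varphi_1)=\Big(\frac{1-u}{2-u-v},\ \frac{u}{u+v}\Big).$$

Let $\mathcal U=\{\varphi(u,v):(u,v)\in[0,1]^2,\ u>\theta-\gamma,\ u+v<2\}$. A *group* consists of $\lceil L^3\rceil$ non-toxic and $\lceil L^3\rceil$ toxic patients, all randomized in this way between doses $i$ and $j$. The group *passes* if its pair of frequencies of dose $i$ is at sup-distance more than $\gamma$ from $\mathcal U$.

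---

**Algorithm 2** Blinded Dose Allocation

**Input:** $n,\theta,\theta_0$ and the working model $\mathcal P$.

1. **Pilot.** Treat $H_0$ patients with $x^U$.
2. **Planned exploration.** If $(\hat p,\hat q)$ has a support $(i,j)$, compute $\hat D_k$ from (5) at $(\hat p,\hat q)$ and run $\Lambda(i,j,H_0,\xi)$ on $M$ patients from a cold start. Here $\xi_k=1/L$ for $k\in\{i,j\}$, and $\xi_k=\min\{1/L,\,L/(M\hat D_k)\}$ otherwise.
3. **Confirmation.** Treat patients with $x^U$ until some pair $(i,j)$ is confirmed. If none is confirmed after $H_1$ such patients, treat all remaining patients with Algorithm 3.
4. **Sealed sampling.** If $i=j$, set $G=0$. Otherwise run $\Lambda(i,j,H_0,\xi)$ on $M$ patients from a cold start, with $\xi_i=\xi_j=1/L$ and all other entries zero. Form $H_1$ disjoint groups from the side-assigned patients of this step, in order of arrival. Let $G$ be the number of groups that pass before the first failure, with $G=H_1$ if all pass. If there are too few patients to form the groups, set $G=0$.
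5. **Treatment.** Run $\Lambda(i,j,H_1,\xi)$ on all remaining patients from level $G-\Gamma$, with $\xi_1=1/n$ and all other entries zero.

---

Step 4 is there for the leading constant. The last ladder must be tall, so that it rarely falls back to dose 1, and climbing it from a cold start would cost regret proportional to its height. A start near the top is justified if $p_i\le\theta-\gamma$. But the test of this inequality must remain valid *after conditioning on all toxicities*. We therefore use the law of the doses given the outcomes, which is still random under that conditioning.

The fallback is a form of policy elimination [13]. Put

$$\Phi(x)=q\cdot x-\alpha^{-1}(p\cdot x-\theta)^+,\qquad u_e=2K^2\alpha^{-2}\sqrt{L/2^e}.$$

---

**Algorithm 3** Fallback

Let $\mathcal X_1$ be the set of all lotteries. For $e=1,2,\dots$, until no patients remain:

1. For each $k$, let $x^{(k)}$ maximize $x_k$ over $\mathcal X_e$. Put $\bar x=K^{-1}\sum_kx^{(k)}$.
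2. Run a ladder on $2^e$ patients from a cold start. Use $\bar x$ at levels $c\ge1$. At levels $c\le0$, use dose 1 with probability $1-\alpha$ and $\bar x$ otherwise.
3. Estimate $p_k$ by the block average of $Y_t\mathbb 1\{I(t)=k\}/\pi_t(k)$, where $\pi_t$ is the lottery used for patient $t$ and $0/0=0$. Estimate $q_k$ likewise, and let $\hat\Phi$ be the plug-in version of $\Phi$.
4. Set $\mathcal X_{e+1}=\{x\in\mathcal X_e:\hat\Phi(x)\ge\max_{\mathcal X_e}\hat\Phi-2u_e\}$.

---

*3) Performance Analysis:* For a given ladder, write $r_c=p\cdot x^c$. For a finite measure $\mu$ on levels, define the net upward flow

$$J_\mu(c)=\theta(1-r_c)\mu(c)-(1-\theta)r_{c+1}\mu(c+1).$$

Call $\mu$ *rising* if $J_\mu(c)\ge0$ for all $c$.

**Lemma 3.** *Let the $r_c\in[0,1]$ be arbitrary. If the starting law of a ladder is rising, then each patient's toxicity probability, given the earlier toxicities on that ladder, is at most $\theta$.*

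*Proof.* Let the current level have a rising law $\mu$, and write $J=J_\mu$. Summing the flows gives

$$0\le\sum_cJ(c)=\theta-\sum_c\mu(c)r_c=\theta-\mathbb P[Y=1].$$

Let $\mu_y(c)$ be the probability that $Y=y$ and the next level is $c$. Then

$$\begin{aligned}
\mu_0(c)&=(1-\theta)(1-r_c)\mu(c)+\theta(1-r_{c-1})\mu(c-1)=(1-\theta)\mu(c)+J(c-1),\\
\mu_1(c)&=\theta r_c\mu(c)+(1-\theta)r_{c+1}\mu(c+1)=\theta\mu(c)-J(c).
\end{aligned}$$

The flow is linear in the measure, so

$$\begin{aligned}
J_{\mu_0}(c)&=(1-\theta)(1-r_{c+1})J(c)+\theta(1-r_c)J(c-1)\ge0,\\
J_{\mu_1}(c)&=\theta r_cJ(c)+(1-\theta)r_{c+1}J(c+1)\ge0.
\end{aligned}$$

Thus the law of the next level is rising given either outcome. Induction finishes the proof. □

Let $\mathcal G$ be generated by the whole history through Step 3, together with the levels, tokens and toxicities of Step 4 and the identities of its side-assigned patients. It omits the doses of those patients and all efficacy outcomes of Step 4.

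**Lemma 4.** *For every $p\in\mathcal P_0$, each cold start in Algorithms 2 and 3 is rising. The conditional law of the starting level of Step 5, given $\mathcal G$, is also rising.*

*Proof.* Treat a cold start as the case $G=0$. The law of $G-\Gamma$ is

$$\mu(c)=\sum_{g\ge c}\mathbb P[G=g]\,\gamma(1-\gamma)^{g-c}. \tag{8}$$

Hence $\mu(c)\ge(1-\gamma)\mu(c+1)$. Whenever $r_c,r_{c+1}\le\theta-\gamma$, this gives

$$J_\mu(c)\ge(1-\theta)\mu(c+1)\big[\theta(1-\gamma)-(\theta-\gamma)\big]\ge0. \tag{9}$$

Every ladder we use puts weight at least $1-\alpha$ on dose 1 at levels $c\le0$. There $r_c\le\theta-\alpha\le\theta-\gamma$, so (9) covers $c\le-1$. If $G=0$ surely, then $\mu(c+1)=0$ for $c\ge0$, and we are done.

It remains to consider Step 5 when the groups have been formed, an event in $\mathcal G$. Since $\mu$ vanishes above $H_1$, only $0\le c<H_1$ needs checking. If $p_i\le\theta-\gamma$, then (9) applies there too.

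Suppose $p_i>\theta-\gamma$. In the joint law of the doses and of the Step 4 variables in $\mathcal G$, the dose $k\in\{i,j\}$ of a side-assigned patient enters only through the factor $L^{-1}p_k^{Y_t}(1-p_k)^{1-Y_t}$. Given $\mathcal G$, these doses are therefore independent, and each equals $i$ with probability $\varphi_{Y_t}(p_i,p_j)$.

Group membership is $\mathcal G$-measurable, so the groups pass independently with a common probability $\kappa$. Since $\varphi(p_i,p_j)\in\mathcal U$, Hoeffding's inequality and (7) give

$$\kappa\le4e^{-2L^3\gamma^2}=4e^{-2L^2},\qquad\frac{\kappa}{1-\kappa}\le\frac\theta n.$$

Work conditionally on $\mathcal G$. For $0\le g<H_1$ we have $\mathbb P[G=g]=\kappa^g(1-\kappa)$ and $\mathbb P[G=g+1]\le\kappa^{g+1}$. So $\mathbb P[G=g+1]\le(\theta/n)\mathbb P[G=g]$ for all $g\ge0$. By (8), $\mu(c+1)\le(\theta/n)\mu(c)$ for $c\ge0$. The side assignment to dose 1 ensures $1-r_c\ge(1-\theta)/n$. These two bounds give $J_\mu(c)\ge0$. □

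**Theorem 5.** *Under Assumption 1, Algorithm 2 is blind-safe for every $n$, whether or not $p$ belongs to the working model.*

*Proof.* The case $n<n_0$ is immediate. Otherwise fix $t$. Partition the sample space according to whether patient $t$ is treated with $x^U$ or on a ladder, and in the latter case according to the ladder's step and starting time. To each cell attach a $\sigma$-field:

- for $x^U$, the entire past;
- for a cold-started ladder, the entire history before its $\Gamma$ is drawn, together with the toxicities since;
- for Step 5, $\mathcal G$ together with the toxicities since.

A ladder's length and lotteries are fixed before it starts, and those of Step 5 are $\mathcal G$-measurable. So each cell belongs to its $\sigma$-field, and that $\sigma$-field contains $Y_1,\dots,Y_{t-1}$. On the cell, the conditional toxicity probability is at most $\theta$. This holds by construction for $x^U$, and by Lemmas 3 and 4 for the ladders.

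Hence, for each cell $F$ and each record $y$,

$$\mathbb P[F,\ Y_{1:t-1}=y,\ Y_t=1]\le\theta\,\mathbb P[F,\ Y_{1:t-1}=y].$$

Summing over $F$ gives (3). □

**Corollary 6.** *Under (3), there are independent $\mathrm{Ber}(\theta)$ variables $Y_t^*$, on an extended probability space, with $Y_t\le Y_t^*$ for all $t$.*

*Proof.* Let $\rho_t=\mathbb P[Y_t=1\mid Y_{1:t-1}]$. Obtain $Y_t^*$ from $Y_t$ by turning a zero into a one with probability $(\theta-\rho_t)/(1-\rho_t)$, using fresh randomness. Given the earlier $Y_s$ and $Y_s^*$, it has mean $\theta$. □

Consequently, any alarm rule that is increasing in the toxicity record fires no more often than in a trial that treats everyone at toxicity exactly $\theta$. In particular, $\sum_tY_t\le\theta n+\sqrt{(n/2)\log(1/\delta)}$ with probability at least $1-\delta$. We do not claim (2) without this fluctuation term.

We turn to regret. The regret of a set of patients is the expected sum of $V^*-q_{I(t)}$ over that set. Below, $A$ denotes constants depending only on $K,\theta,\theta_0$.

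For $0<s\le1$, let $f_s(c)=e^{-sc}$ for $c\ge0$ and $f_s(c)=1-sc$ for $c\le0$. One ladder step moves the level by at most one, with mean $\theta-r_c$. Using $f_s''\le s^2$, and $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\mathbb E[f_s(C_{\rm next})-f_s(c)\mid C=c]\le\begin{cases}-s(\theta-r_c)+s^2/2,&c\le0,\\ f_s(c)\,[-s(\theta-r_c)+s^2],&c\ge1.\end{cases} \tag{10}$$

**Lemma 7.** *Let $p\in\mathcal P_0$ and let $(p,q)$ have support $(i,j)$. Let $0<d\le\alpha$ satisfy $p_i\le\theta-2d$ and, if $i\ne j$, $p_j\ge\theta+2d$. Run $\Lambda(i,j,H,\xi)$ with $|\xi|\le d$ on $m$ patients from level $G-\Gamma$, where $0\le G\le H$. The regret of this run is at most*

$$m\sum_k\xi_k\Delta_k+\frac{A(1+me^{-dH})}{d^2}+\frac{A}{d\gamma}+\lambda\,\mathbb E[H-G].$$

*Proof.* Let $C_l$ be the level after $l$ patients, and let $T$ count the patients treated at levels $c\le0$. The tokens have mean $\theta$, so by (6) the regret is at most

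$$m\sum_k\xi_k\Delta_k+\Delta_1\mathbb ET+\lambda\,\mathbb E[C_m-C_0],$$

where $\Delta_1,\lambda\le A$.

We have $r_c\le\theta-d$ for $c\le H$. With $s=d$, the drift in (10) is at most $-d^2/2$ for $c\le0$, at most $0$ for $1\le c\le H$, and at most $e^{-dH}$ for $c>H$. Since $f_d\ge0$, summation gives

$$\tfrac12d^2\,\mathbb ET\le1+d/\gamma+me^{-dH}.$$

If $i=j$, then $\lambda=0$ and we are done. Otherwise $r_c\ge\theta+d$ for $c>H$. Then $w_l=\mathbb E\,e^{d(C_l-H)/2}$ satisfies $w_0\le1$ and $w_{l+1}\le(1-d^2/4)w_l+2$. Thus $w_m\le8/d^2$, and Jensen's inequality gives $\mathbb EC_m\le H+A/d^2$. Finally, $\mathbb EC_0\ge\mathbb EG-1/\gamma$. □

Steps 1–3 follow the estimate, plan and verify pattern of [14]. Let $\tau$ be the number of patients in Step 3. Let $\mathcal E$ be the event that $(p,q)\in\mathcal C$ at every check in that step.

**Lemma 8.** *Let $p\in\mathcal P$. Then $\mathbb P[\mathcal E^c]\le1/n$. At a generic instance, Steps 1–3 have regret at most $(C^*+o(1))L$, and Algorithm 3 is called with probability $O(1/n)$.*

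*Proof.* *Coverage.* Attach an independent sequence of outcomes to each dose. For the mean $\hat z$ of $N$ independent $\mathrm{Ber}(z)$ variables,

$$\mathbb E\,e^{N\,\mathrm{kl}(\hat z,z)}\le\sum_{l=0}^N\binom Nl(l/N)^l(1-l/N)^{N-l}\le N+1.$$

Steps 1–3 use at most $2M$ patients. Markov's inequality and a union bound over count vectors give $\mathbb P[\mathcal E^c]\le(2M+1)^{3K}e^{-\beta}=1/n$.

*Steps 1 and 2.* Fix a generic instance with support $(i,j)$, and a constant $d$ as in Lemma 7. Step 1 costs $o(L)$. Choose a neighbourhood of the instance on which the support is $(i,j)$ and every $1/D_k$ is bounded. The pilot estimate misses it with probability $e^{-\Omega(\sqrt L)}=o(1/M)$, so that event contributes $o(1)$ to Step 2.

Inside the neighbourhood, Lemma 7 bounds the conditional regret of Step 2 by $L\sum_{k\notin\{i,j\}}\Delta_k/\hat D_k+O(\sqrt L)$. By Proposition 2, $1/\hat D_k\to1/D_k$ in probability. So Step 2 costs at most $(C^*+o(1))L$.

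*Step 3.* Extend the doses of this step to an infinite i.i.d. sequence. Let $\tau_b$ be the time by which it has shown every dose at least $bL$ times. Then $\mathbb E\tau_b\le A\lceil bL\rceil$. For fixed $b$, we also have $\mathbb E\tau_b^2=O(L^2)$ and $\mathbb P[\tau_b>H_1]=e^{-\Omega(L^2)}$.

On $\mathcal E$, once all counts are at least $bL$, Pinsker's inequality puts $\mathcal C$ within sup-distance $\sqrt{2\beta/(bL)}$ of $(p,q)$. Hence there is a constant $b_0$ such that, for large $n$, confirmation occurs by time $\tau_{b_0}$ on $\mathcal E\cap\{\tau_{b_0}\le H_1\}$. This proves the claim about Algorithm 3, and shows that $\tau\le\tau_{b_0}$ on $\mathcal E$.

Fix $\eta>0$. We claim that $\mathbb P[\mathcal E,\ \tau>\tau_\eta]\to0$. The side assignments of Step 2 have binomial counts. So, with probability tending to one, the counts at time $\tau_\eta$ satisfy

$$N_i,N_j\ge L^2,\qquad N_k\ge(1/D_k+\eta/2)L\quad(k\notin\{i,j\}). \tag{11}$$

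The empirical means at that time converge in probability to $(p,q)$. It therefore suffices to prove the following: for large $n$, if (11) holds and the empirical means are close enough to $(p,q)$, then every element of $\mathcal C$ meets the confirmation conditions for $(i,j)$.

If this failed, there would be a sequence of data sets satisfying (11), with $n\to\infty$ and means tending to $(p,q)$, and offending elements of $\mathcal C$ converging to some $(p',q')$. Because $N_i,N_j\ge L^2$, this limit agrees with $(p,q)$ at doses $i$ and $j$. Under (1), this forces $p'=p$.

Support is an open condition and $\gamma\to0$, so the limit cannot have support $(i,j)$. Hence $q'_k\ge\nu+\lambda p'_k$ for some $k\notin\{i,j\}$. By lower semicontinuity,

$$\liminf\frac{N_k}{L}\big[\mathrm{kl}(\hat p_k,\cdot)+\mathrm{kl}(\hat q_k,\cdot)\big]\ge1+\frac{\eta D_k}{2}>1$$

along the offending elements, where the bound is infinite if $D_k=\infty$. This contradicts $\beta/L\to1$ and proves the claim.

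By Cauchy–Schwarz,

$$\mathbb E\tau\le\mathbb E\tau_\eta+\mathbb E[\tau_{b_0};\ \mathcal E,\ \tau>\tau_\eta]+H_1/n\le A\eta L+o(L).$$

As $\eta$ is arbitrary, $\mathbb E\tau=o(L)$. □

**Lemma 9.** *For every $p\in\mathcal P_0$ and every $q$, Algorithm 3 has regret at most $A\sqrt{nL}$.*

*Proof.* Let $v(x)=(p\cdot x-\theta)^+$. Mixing $x$ with dose 1, the latter with weight $v/(v+2\alpha)$, gives a safe lottery. Hence $q\cdot x\le V^*+v(x)/(2\alpha)$, and so

$$\Phi(x)\le V^*-v(x)/(2\alpha),$$

with $\Phi=V^*$ at an optimal lottery.

Each $\mathcal X_e$ is compact and convex because $\hat\Phi$ is concave and continuous. Thus $\bar x\in\mathcal X_e$, and every $x\in\mathcal X_e$ satisfies $x_k\le K\bar x_k$.

Since $\pi_t(k)\ge\alpha\bar x_k$, the estimate $\bar x_k\hat p_k$ averages terms in $[0,1/\alpha]$ with conditional mean $\bar x_kp_k$. By the Azuma–Hoeffding inequality, its error exceeds $\alpha^{-1}\sqrt{L/2^e}$ with probability at most $2/n^2$. The same holds for $q$. So, outside an event of probability $4K/n$, we have $|\hat\Phi-\Phi|\le u_e$ on $\mathcal X_e$ in every completed block.

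If these bounds hold before block $e\ge2$, an optimal lottery has survived and $\Phi(\bar x)\ge V^*-4u_{e-1}$. This gives $q\cdot\bar x\ge V^*-4u_{e-1}$ and $v(\bar x)\le8\alpha u_{e-1}$.

Let $m=2^e$, and let $T$ count the patients of the block treated at levels $c\le0$. Summing (10) with $s=m^{-1/2}$ gives

$$s\alpha\,\mathbb ET\le1+s/\gamma+m\big(s\,v(\bar x)+s^2\big).$$

The block therefore costs at most $4mu_{e-1}+\mathbb ET\le A\sqrt{mL}$. Sum over $e$, and add at most $4K$ for the exceptional event. □

**Theorem 10.** *Under Assumption 1, Algorithm 2 satisfies*

$$R(n)\le(C^*+o(1))\log n$$

*at every generic instance of its working model. It also satisfies $R(n)\le A\sqrt{n\log n}$ for all $n\ge2$, all $p\in\mathcal P$ and all $q$, where $A$ depends only on $K,\theta,\theta_0$.*

*Proof.* Fix a generic instance. Lemma 8 accounts for Steps 1–3. It also shows that $\mathcal E^c$ and the fallback together cost $O(1)$. In the remaining case the confirmed pair is the true support. We apply Lemma 7 with a constant $d$.

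Step 4 costs $O(\sqrt L)$, since its side assignments have $\Delta_k=0$. Step 5 costs $O(\sqrt L)+\lambda\,\mathbb E[H_1-G]$, since $ne^{-dH_1}\to0$. If $i=j$, then $\lambda=0$ and the first claim follows.

Let $i\ne j$. The numbers of toxic and of non-toxic side-assigned patients in Step 4 are binomial with means of order $L^6$. The groups need only $O(L^5)$ of each, so they can be formed except with probability $e^{-\Omega(L^6)}$.

Whenever $\varphi_0\ne\varphi_1$, the first argument of $\varphi$ is recovered by

$$u=\frac{\varphi_1(2\varphi_0-1)}{\varphi_0-\varphi_1}.$$

At $(p_i,p_j)$ we have $\varphi_1<1/2<\varphi_0$, so this formula is continuous there, with value $p_i<\theta$. A fixed neighbourhood of $\varphi(p_i,p_j)$ is therefore disjoint from $\mathcal U$ for all large $n$. Each group fails with probability $e^{-\Omega(L^3)}$, and $\mathbb E[H_1-G]=o(1)$. This proves the first claim.

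For the uniform bound, Steps 1–4 involve at most $3M$ patients, and $\mathcal E^c$ costs at most 1. On $\mathcal E$, a confirmed pair satisfies the hypotheses of Lemma 7 with $d=\gamma$. Since $\gamma H_1\ge L$, Step 5 then costs at most $AL^2$. Lemma 9 covers the fallback, and the cases $n<n_0$ are absorbed in $A$. □

The step lengths are chosen for the asymptotic analysis, and $n_0$ is far beyond the size of a real phase I trial. The safety mechanism does not need large samples. By Lemma 3 and (9), with $\gamma=\theta-\theta_0$, any cold-started ladder that uses dose 1 at levels $c\le0$ is blind-safe from its first patient.

### B. Average and Open-Label Models

*1) Problem Formulation:* We compare (3) with two other requirements. The first is the average constraint (2) with $\delta\le1/n$. The second is its open-label counterpart. Let $\mathcal F_{t-1}$ be generated by the past doses and toxicities, with or without the past efficacy outcomes, and require

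$$\mathbb P\big[\,\mathbb P[Y_t=1\mid\mathcal F_{t-1}]>\theta\,\big]\le1/n\quad\text{for every }t\le n. \tag{12}$$

A sequence of designs is *uniformly good* if, at every generic instance of $\mathcal P$ and for every $\epsilon>0$, $R(n)\le n^\epsilon$ for all large $n$. Algorithm 2 is uniformly good.

*2) Performance Analysis:* The first bound uses the change-of-measure method of [15], [16]. Here $N_k$ is the final number of patients given dose $k$.

**Theorem 11.** *Suppose a uniformly good sequence of designs satisfies (3) throughout $\mathcal P\times[0,1]^K$, or satisfies (2) with $\delta\le1/n$ there. Then at every generic instance,*

$$\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge C^*.$$

*Proof.* Write $\theta n-\sum_tY_t=W+Z$ as follows. Under (3), let $W=\sum_t(\theta-\mathbb P[Y_t=1\mid Y_{1:t-1}])$, so that $Z$ is a martingale with bounded increments. Under (2), let $W=(\theta n-\sum_tY_t)^+$. In both cases $W\ge0$, $\mathbb EZ\ge-1$, and $\mathbb P[|Z|>\epsilon n]=O(1/n)$ for each $\epsilon>0$. By (6),

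$$\sum_k\Delta_k\mathbb EN_k+\lambda\,\mathbb EW\le R(n)+\lambda. \tag{13}$$

Markov's inequality now bounds the counts outside the support by $\epsilon n$, except with probability $n^{-1+o(1)}$. If $\lambda>0$, it bounds $W$ in the same way. The Azuma–Hoeffding inequality for $\sum_t(Y_t-p_{I(t)})$ then places $\sum_kp_kN_k/n$ within $3\epsilon$ of $\theta$, which determines $N_i/n$ and $N_j/n$ up to $O(\epsilon)$. Hence, at every generic instance and for every $\epsilon>0$,

$$\mathbb P\big[\max_k|N_k/n-x_k^*|>\epsilon\big]\le n^{-1+o(1)}. \tag{14}$$

Fix $\eta>0$ and a dose $k$ outside the support with $D_k<\infty$. By Proposition 2, we can move $(p_k,q_k)$ strictly above the line, at divergence at most $D_k+\eta$, and obtain another generic instance. Denote its law by $\mathbb P'$.

Give dose $k$ a small weight, and rebalance $i$ and $j$ if they differ. This shows that the new instance has value greater than $V^*$. Its optimal lottery therefore gives dose $k$ some weight $w>0$.

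For $F=\{N_k<wn/2\}$, (14) gives $\mathbb P[F]\to1$ and $\mathbb P'[F]\le n^{-1+o(1)}$. The chain rule and the data-processing inequality yield

$$(D_k+\eta)\,\mathbb EN_k\ge\mathrm{kl}(\mathbb P[F],\mathbb P'[F])\ge(1-o(1))\log n.$$

Insert these bounds in (13) and let $\eta\to0$. □

Theorems 10 and 11 show that Algorithm 2 has regret $(C^*+o(1))\log n$ at each generic instance of its working model. When $\lambda>0$, (13) also gives $\mathbb EW=o(\log n)$. In the coupling of Corollary 6, its toxicity record is then never worse than that of an oracle trial using $x^*$, and differs from it at only $o(\log n)$ patients in expectation.

The last result adapts the precision obstruction of [5] to a fixed instance. It shows that the doses must stay blinded for logarithmic regret to be possible when the constraint binds.

**Proposition 12.** *If a sequence of designs satisfies (12) throughout $\mathcal P\times[0,1]^K$, then $R(n)=\Omega(\sqrt n)$ at every generic instance with $\lambda>0$.*

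*Proof.* Let $x_t$ be the conditional law of $I(t)$ given $\mathcal F_{t-1}$. The likelihood factor involving $p$ is $\mathcal F_{t-1}$-measurable. So, for fixed $q$, the map from histories to $x_t$ does not depend on $p$.

In either working model we can choose $p'\in\mathcal P$ with $b_1/\sqrt n\le p'_k-p_k\le b_2/\sqrt n$ for all $k$, where $b_1>0$ and $b_2$ is as small a constant as we wish. By Pinsker's inequality, the trial laws under $(p,q)$ and $(p',q)$ are then within total variation distance $1/4$.

For $n\ge4$, (12) at $p'$ therefore gives $\mathbb P[p'\cdot x_t\le\theta]\ge1/2$ under $p$. On that event, $\theta-p\cdot x_t\ge b_1/\sqrt n$. By (12) at $p$, the quantity $\theta-p\cdot x_t$ is negative with probability at most $1/n$. Now (6) gives

$$R(n)\ge\lambda\sum_t\mathbb E[\theta-p\cdot x_t]\ge\lambda\,(b_1\sqrt n/2-1).\qquad\square$$

## References

[1] "Dose optimization via multi-armed bandits," manuscript.

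[2] C. Shen, Z. Wang, S. S. Villar, and M. van der Schaar, "Learning for dose allocation in adaptive clinical trials with safety constraints," *ICML*, 2020.

[3] J. O'Quigley, M. Pepe, and L. Fisher, "Continual reassessment method: a practical design for phase 1 clinical trials in cancer," *Biometrics*, vol. 46, pp. 33–48, 1990.

[4] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang, "Stochastic bandits with linear constraints," *AISTATS*, 2021.

[5] A. Gangrade, T. Chen, and V. Saligrama, "Safe linear bandits over unknown polytopes," *COLT*, 2024.

[6] R. Kumar and R. Kleinberg, "Non-monotonic resource utilization in the bandits with knapsacks problem," *NeurIPS*, 2022.

[7] A. N. Burnetas, O. Kanavetas, and M. N. Katehakis, "Asymptotically optimal multi-armed bandit policies under a cost constraint," *Probability in the Engineering and Informational Sciences*, vol. 31, 2017.

[8] V. Vovk, "On-line confidence machines are well-calibrated," *FOCS*, 2002.

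[9] D. Prinster, C. Fannjiang, J. W. Park, K. Cho, A. Liu, S. Saria, and S. Stanton, "Conformal policy control," 2026, arXiv:2603.02196.

[10] S. D. Durham and N. Flournoy, "Random walks for quantile estimation," in *Statistical Decision Theory and Related Topics V*, Springer, 1994.

[11] P. J. Burke, "The output of a queuing system," *Operations Research*, vol. 4, pp. 699–704, 1956.

[12] J. Hsu and P. J. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Transactions on Communications*, vol. 24, 1976.

[13] M. Dudík et al., "Efficient optimal learning for contextual bandits," *UAI*, 2011.

[14] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," *AISTATS*, 2017.

[15] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, pp. 4–22, 1985.

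[16] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM Journal on Control and Optimization*, vol. 35, pp. 715–743, 1997.
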